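# The Optimal Complexity Exponent of the Inexact Variable Metric Method for Smooth Convex-Constrained Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact variable metric method of Gonçalves, Gonçalves and Menezes for minimizing a possibly nonconvex function over a closed convex subset of $\mathbb R^n$. Its limit points are known to be stationary when the initial level set is bounded, and the standard complexity bound for such methods is $O(\varepsilon^{-2})$. Suppose that the objective has Hölder smoothness of order $r\ge2$, and that the feasible set is semialgebraic or is described by equally smooth constraints satisfying a constraint qualification. We prove that every bounded set contains only $O(\varepsilon^{-p})$ iterates that are not $\varepsilon$-stationary, where $p=\min\{2,\,1+(n-1)/(r-1)\}$ and the constant depends on the dimension. Thus $p<2$ when $r>n$, and $p$ is arbitrarily close to $1$ for infinitely differentiable data. No Kurdyka–Łojasiewicz inequality is assumed. We also show that $p$ cannot be lowered, however the uniformly bounded metrics are chosen.

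**Keywords:** Convex-constrained optimization; inexact variable metric method; nonmonotone line search; worst-case complexity; quantitative Sard theorem.

## 1 Introduction

We are interested in the problem

$$\min_{x\in C} f(x),\tag{1}$$

in which $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. A point $x\in C$ is called stationary if $\langle\nabla f(x),y-x\rangle\ge0$ for every $y\in C$.

The spectral projected gradient method [3] solves (1) by combining projections with the nonmonotone line search of [16]. Variable metrics and approximate projections were added in [4]. Gonçalves, Gonçalves and Menezes [13] then introduced an inexactness test that can be checked by one linear minimization over $C$. Their main result [13, Theorem 2] states that, if the initial level set is bounded, all limit points are stationary. Equivalently, for each $\varepsilon>0$, only finitely many iterates fail to be $\varepsilon$-stationary. The theorem does not say how many.

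For a Lipschitz gradient, closely related methods reach an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations [8, 11, 14, 19]. For steepest descent on a fixed function, this was refined to $o(\varepsilon^{-2})$ in [15]. The exponent $2$ is essentially attained in [7], and no deterministic first-order method beats $\varepsilon^{-8/5}$ even on arbitrarily smooth functions [6]. However, the iterates in [7] are unbounded, and the dimension in [6] grows with $1/\varepsilon$. Neither example applies to a bounded region of a fixed space, which is the setting of [13].

Better bounds in that setting are known in two situations. First, algorithms based on global searches are faster in low dimension [5, 26]. Second, the Kurdyka–Łojasiewicz (KL) inequality yields finite length for nonmonotone methods [22], and the gradient method has rate $o(1/k)$ on definable functions [17]. Smoothness does not imply the KL inequality, and bounded descent sequences of a $C^\infty$ function may fail to converge [1].

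Our aim is to determine what smoothness gives for the method of [13], with no change to the method. For a real $r\ge2$, put

$$p=p(n,r):=1+\frac{\min\{n,r\}-1}{r-1}.\tag{2}$$

Assume that $f$ has smoothness of order $r$ and that $C$ has a description of the same smoothness (Assumption A below, which covers all polyhedra and spectrahedra). We prove that a bounded set contains $O(\varepsilon^{-p})$ iterates that are not $\varepsilon$-stationary, with a constant depending on $n$. The exponent is below $2$ for $r>n$, below $3/2$ for $r>2n-1$, and tends to $1$ as $r\to\infty$. We also construct problems on a fixed box on which every run needs this many iterations, up to a constant if $r\ne n$ and up to a logarithmic factor if $r=n$. To our knowledge, this exponent is new even for unconstrained steepest descent.

The upper bound adapts Yomdin's quantitative Sard theorem [28] to convex constraints. That theorem was used in [25] for a different purpose, namely to bound the asymptotic bias of stochastic gradient methods. The lower bound is inspired by Whitney's example [27].

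Section 2 describes the method and proves the upper bound. Section 3 contains the worst-case examples, and Section 4 lists the remaining questions. A lemma on polynomials is proved in the appendix.

## 2 The method and its complexity analysis

Fix $L>1$. Let $\mathbb B$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[1/L,L]$, and write $\|d\|_B^2=\langle Bd,d\rangle$. We denote the Euclidean projection by $P_C$ and the normal cone by $N_C$. The method of [13] is as follows.

**Algorithm 1.** Choose $x_0\in C$, $B_0\in\mathbb B$, $\tau\in(0,1)$, an integer $M\ge1$, and $\{\theta_k\}\subset[0,\bar\theta]$ with $\bar\theta<1$. For $k=0,1,\dots$:

1. Find $d_k$ such that $x_k+d_k\in C$ and
$$\langle B_kd_k+\nabla f(x_k),\,x_k+d_k-y\rangle\le\theta_k^2\|d_k\|_{B_k}^2\qquad\forall y\in C.\tag{3}$$
2. Stop if $d_k=0$.
3. Let $R_k=\max\{f(x_{k-j}):0\le j\le\min\{k,M-1\}\}$. Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with
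$$f(x_k+\alpha_kd_k)\le R_k+\tau\alpha_k\langle\nabla f(x_k),d_k\rangle,\tag{4}$$
and set $x_{k+1}=x_k+\alpha_kd_k$.
4. Choose any $B_{k+1}\in\mathbb B$.

We measure stationarity through the regularized gap function of [12].

**Definition 1.** *For $x\in C$, let*

$$\sigma(x):=\Big(\max_{y\in C}\big\{2\langle\nabla f(x),x-y\rangle-\|y-x\|^2\big\}\Big)^{1/2}.\tag{5}$$

*We call $x$ $\varepsilon$-stationary if $\sigma(x)\le\varepsilon$.*

The maximum is attained at $x^+:=P_C(x-\nabla f(x))$, and the projection inequality gives

$$\|x-x^+\|^2\le\langle\nabla f(x),x-x^+\rangle\le\sigma(x)^2\le\|\nabla f(x)\|^2.\tag{6}$$

Hence $\sigma$ is continuous, vanishes exactly at the stationary points, and dominates the usual residual $\|x-x^+\|$. If $x-\nabla f(x)\in C$, both measures equal $\|\nabla f(x)\|$.

We begin with the search directions. Set

$$\kappa:=\frac{L}{1-\bar\theta^2},\qquad g_k:=\nabla f(x_k),\qquad \delta_k:=-\langle g_k,d_k\rangle.$$

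**Proposition 1.** *For every $k$ and every $y\in C$,*

$$\|d_k\|^2\le\kappa\delta_k,\qquad \langle g_k,x_k-y\rangle\le\delta_k+\sqrt{\kappa\delta_k}\,\|y-x_k\|,\tag{7}$$

$$\delta_k/\kappa\le\sigma(x_k)^2\le3\kappa\delta_k,\tag{8}$$

$$\|d_k\|\le\kappa\sigma(x_k),\qquad \sigma(x_k)\|d_k\|\le2\kappa\delta_k.\tag{9}$$

*Proof.* Expanding (3), we get

$$\langle g_k,x_k-y\rangle\le\delta_k-(1-\theta_k^2)\|d_k\|_{B_k}^2+\langle B_kd_k,y-x_k\rangle.$$

As in [13], the choice $y=x_k$ gives $L\|d_k\|_{B_k}^2\le\kappa\delta_k$. Both $\|d_k\|^2$ and $\|B_kd_k\|^2$ are at most $L\|d_k\|^2_{B_k}$, so (7) follows.

By (7), $\sigma(x_k)^2\le\max_{t\ge0}\{2\delta_k+2\sqrt{\kappa\delta_k}\,t-t^2\}\le3\kappa\delta_k$. Taking $y=x_k+d_k/\kappa\in C$ in (5) gives $\sigma(x_k)^2\ge\delta_k/\kappa$. This proves (8), and (9) follows from (7) and (8). □

**Remark 1.** If $d_k\ne0$, then $\delta_k>0$ and Step 3 is well defined. If $d_k=0$, then $x_k$ is stationary, and we continue the sequence by $x_j=x_k$, $d_j=0$ and $\alpha_j=1$ for $j\ge k$. Relations (3) and (4) remain valid, so all runs may be regarded as infinite. By (4), $\{R_k\}$ is nonincreasing.

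Fix $\varrho>0$ such that $\Omega:=\{x\in C:\|x\|\le\varrho\}$ is nonempty. Define

$$\varrho_0=\varrho,\qquad \varrho_{j+1}=\varrho_j+\kappa\max_{\|x\|\le\varrho_j}\|\nabla f(x)\|,\qquad D=\{x:\|x\|\le\varrho_M\}.$$

By (6), $x^+\in D$ whenever $x\in\Omega$. By (6), (9) and induction,

$$x_k\in\Omega\quad\Longrightarrow\quad[x_j,x_j+d_j]\subset D\quad\text{for }k\le j<k+M.\tag{10}$$

The next result shows that iterates with comparable residuals cannot have their objective values crowded together, even though the method is nonmonotone. The growth estimate in its proof is a constrained version of an argument of Dai [9], and the backward induction comes from [16].

**Proposition 2.** *Suppose that $\nabla f$ is $\beta$-Lipschitz on $D$, with $\beta>0$. There is a constant $c_3$, depending only on $\beta,\kappa,\tau,M$, such that for every $\varepsilon>0$ and every interval $I$ of length at most $\varepsilon^2$, the set*

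$$J=\{k:\ x_k\in\Omega,\ \ \varepsilon/2<\sigma(x_k)\le\varepsilon,\ \ f(x_k)\in I\}$$

*has at most $c_3$ elements.*

*Proof.* Let $x_k\in\Omega$ and $k\le j<k+M$. By (7), (10) and the descent lemma,

$$f(x_j+\alpha d_j)\le f(x_j)-\alpha\delta_j+\tfrac12\beta\kappa\alpha^2\delta_j\qquad(0\le\alpha\le1).$$

Consequently,

$$\alpha_j\ge\underline\alpha:=\min\Big\{1,\frac{1-\tau}{\beta\kappa}\Big\},\qquad f(x_{j+1})-f(x_j)\le\beta\kappa\alpha_j\delta_j.\tag{11}$$

Put $y=x_{j+1}+d_{j+1}$. Using (7) and $\langle g_j,x_{j+1}-x_j\rangle\le0$, we obtain

$$\begin{aligned}\delta_{j+1}&=\langle g_j,x_j-y\rangle+\langle g_j,x_{j+1}-x_j\rangle+\langle g_j-g_{j+1},d_{j+1}\rangle\\&\le(1+\kappa)\delta_j+(1+\beta)\kappa\sqrt{\delta_j\delta_{j+1}}.\end{aligned}$$

Hence $\delta_{j+1}\le\Theta\delta_j$, where $\Theta=(1+2\kappa+\beta\kappa)^2$. Since $R_{k+M}$ is the largest of $f(x_{k+1}),\dots,f(x_{k+M})$, (11) yields

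$$R_{k+M}\le f(x_k)+c_1\delta_k,\qquad c_1:=\beta\kappa M\Theta^M.\tag{12}$$

Now choose $l\in\{k+1,\dots,k+M\}$ with $f(x_l)=R_{k+M}$, and put $e_j=R_k-f(x_j)$. For $k\le j<l$, (4) gives $\tau\alpha_j\delta_j\le e_{j+1}$. Then (11) gives $e_j\le(1+\beta\kappa/\tau)e_{j+1}$. Therefore $\tau\underline\alpha\,\delta_k\le e_{k+1}\le(1+\beta\kappa/\tau)^Me_l$, that is,

$$\delta_k\le c_2(R_k-R_{k+M}),\qquad c_2:=\frac{(1+\beta\kappa/\tau)^M}{\tau\underline\alpha}.\tag{13}$$

Finally, let $k_0,k_1\in J$ with $k_1\ge k_0+2M$. By (12) and (8),

$$\sum_{k=k_0+M}^{k_1-M}(R_k-R_{k+M})\le M(R_{k_0+M}-R_{k_1})\le M\big(f(x_{k_0})+c_1\delta_{k_0}-f(x_{k_1})\big)\le M(1+c_1\kappa)\varepsilon^2.$$

All terms of the sum are nonnegative. By (13) and (8), those with $k\in J$ are at least $\varepsilon^2/(12\kappa c_2)$. Thus $J\cap[k_0,k_1]$ has at most $c_3:=2M+12\kappa c_2M(1+c_1\kappa)$ elements. This bound is trivial when $k_1<k_0+2M$, so it holds for $J$ itself. □

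It remains to count the intervals needed to cover the values of $f$ at $\varepsilon$-stationary points. For a real $r\ge2$, let $m=\lceil r\rceil-1$. Let $\mathcal H^r$ be the class of $m$ times continuously differentiable functions whose derivatives of order $m$ are locally Hölder continuous with exponent $r-m\in(0,1]$. Thus $\mathcal H^2$ consists of the functions with locally Lipschitz gradient. For integer $r$, the class $\mathcal H^r$ contains all $r$ times continuously differentiable functions. We write $\|f\|_{r,E}$ for the least common bound, on $E$, of the partial derivatives of orders $0,\dots,m$ and the Hölder constants of those of order $m$.

**Assumption A.** *For some $r\ge2$, $f\in\mathcal H^r$ and $C=\{x:G(x)\in K\}$. Here $G:\mathbb R^n\to\mathbb R^q$ has components in $\mathcal H^r$, the set $K$ is closed, convex and semialgebraic, and*

$$x\in C,\quad\lambda\in N_K(G(x)),\quad G'(x)^T\lambda=0\quad\Longrightarrow\quad\lambda=0.\tag{14}$$

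**Remark 2.** Every closed convex semialgebraic set qualifies, with $G$ the identity. This includes $\mathbb R^n$ and both families tested in [13], polyhedra and the spectrahedron. Finitely many convex inequalities of class $\mathcal H^r$ with a Slater point also qualify, with $K$ the nonpositive orthant.

The proof of the next lemma follows Yomdin's method of local polynomial approximation [28].

**Lemma 3.** *Under Assumption A, there is $c_4$ such that, for all $\varepsilon\in(0,1]$, the set*

$$V(\varepsilon)=\{f(x):x\in\Omega,\ \sigma(x)\le\varepsilon\}$$

*can be covered by at most $c_4\varepsilon^{-p}$ intervals of length $\varepsilon^2$.*

*Proof.* Since $f(\Omega)$ is bounded, $O(\varepsilon^{-2})$ intervals suffice. We show that $O(\varepsilon^{-1-(n-1)/(r-1)})$ intervals also suffice. Below, $c$ denotes constants independent of $\varepsilon$, and $\beta$ is a Lipschitz constant of $\nabla f$ on $D$.

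Let $x\in\Omega$ with $\sigma(x)\le\varepsilon$, and put $y=x^+\in C\cap D$. The vector $v=x-\nabla f(x)-y$ lies in $N_C(y)$ and satisfies $\|v\|\le\|\nabla f(x)\|$. By (6),

$$\|\nabla f(y)+v\|\le(1+\beta)\varepsilon,\qquad|f(y)-f(x)|\le(1+\beta)\varepsilon^2.\tag{15}$$

Under (14), $N_C(y)\subset G'(y)^TN_K(G(y))$ by [23, Theorem 6.14]. So $v=G'(y)^T\lambda$ for some $\lambda\in N_K(G(y))$. The set of pairs $(\bar y,\bar\lambda)$ with $\bar y\in C\cap D$, $\bar\lambda\in N_K(G(\bar y))$ and $\|\bar\lambda\|=1$ is compact, and $G'(\bar y)^T\bar\lambda\neq0$ on it. Hence $\|\lambda\|\le c$.

Set $h=\varepsilon^{1/(r-1)}$ and cover $D$ by at most $ch^{-n}$ balls of radius $h$ centered in $D$. Suppose that $y=z+hu$, where $z$ is one of the centers and $\|u\|\le1$. Let $P$ and $Q$ be the Taylor polynomials of degree $m$, at the origin, of $h^{-r}f(z+h\,\cdot)$ and $h^{-r}G(z+h\,\cdot)$. Taylor's theorem on the convex set $D$ gives

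$$|f(y)-h^rP(u)|+\|G(y)-h^rQ(u)\|\le ch^r,$$

$$\|\nabla f(y)-\varepsilon\nabla P(u)\|+\|G'(y)-\varepsilon Q'(u)\|\le c\varepsilon.$$

Put $w=h^{-r}G(y)-Q(u)$. By these estimates and (15), there is a constant $A$ such that

$$\|w\|\le A,\qquad\|\lambda\|\le A,\qquad\|\nabla P(u)+Q'(u)^T\lambda\|\le A.$$

Moreover, $\lambda$ is normal to $K$ at $h^r(Q(u)+w)=G(y)$. By Lemma 8 in the appendix, $P(u)$ lies in a union of $N_0$ unit intervals. These intervals depend only on $z$ and $h$, and $N_0$ depends on neither.

Since $\varepsilon^2\le h^r$, we also have $|f(x)-h^rP(u)|\le ch^r$. Thus $V(\varepsilon)$ is covered by $ch^{-n}$ intervals of length $h^r$. Each of them is covered by at most $2h^r/\varepsilon^2$ intervals of length $\varepsilon^2$. The total is at most $ch^{r-n}\varepsilon^{-2}=c\,\varepsilon^{-1-(n-1)/(r-1)}$. □

We can now prove the main result. Part (a) is [13, Theorem 2] without the level set hypothesis; see [20] for a statement of this kind with a search along the projection arc. Part (b) is the main contribution.

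**Theorem 4.** *For a run of Algorithm 1, let $N(\varepsilon)$ be the number of indices $k$ such that $x_k\in\Omega$ and $\sigma(x_k)>\varepsilon$.*

*(a) If $f$ is continuously differentiable, then $N(\varepsilon)$ is finite for all $\varepsilon>0$. Consequently, the algorithm stops at a stationary point or all its limit points are stationary.*

*(b) Under Assumption A, with $p$ given by (2),*

$$N(\varepsilon)\le c\,\varepsilon^{-p}\qquad\text{for all }\varepsilon\in(0,1].$$

*The constant $c$ depends only on $n,r,\varrho,G,K,L,\bar\theta,\tau,M$ and an upper bound for $\|f\|_{r,D}$. In particular, it is the same for all starting points, metrics and inexact directions.*

*Proof.* (a) Suppose that the indices in question form an infinite set $J$. The nonincreasing sequence $\{R_k\}$ is then bounded below by $\min_\Omega f$, so it has a finite limit $R_*$. After shrinking $J$, there is a fixed $l\in\{1,\dots,M\}$ with $f(x_{k+l})=R_{k+M}$ for all $k\in J$. All limits below are taken along $J$.

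Suppose that $f(x_{k+j})\to R_*$ for some $j\in\{1,\dots,l\}$. Then (4) gives $\alpha_{k+j-1}\delta_{k+j-1}\to0$, and (7) gives $x_{k+j}-x_{k+j-1}\to0$. By (10) and the uniform continuity of $f$ on $D$, we get $f(x_{k+j-1})\to R_*$. Descending from $j=l$ to $j=1$, we conclude that $\alpha_k\delta_k\to0$.

By (8), $\delta_k\ge\varepsilon^2/(3\kappa)$ on $J$. So $\alpha_k\to0$, and the step $2\alpha_k$ is eventually a rejected one. Since $R_k\ge f(x_k)$, the mean value theorem gives $z_k\in[x_k,x_k+2\alpha_kd_k]$ with

$$\langle\nabla f(z_k)-g_k,d_k\rangle>(1-\tau)\delta_k.$$

The left side tends to zero, because $d_k$ is bounded on $J$ and $\nabla f$ is uniformly continuous on $D$. This is a contradiction. The statement about limit points follows because $\varrho$ is arbitrary and $\sigma$ is continuous.

(b) For $t>0$, let $N'(t)$ count the indices with $x_k\in\Omega$ and $t/2<\sigma(x_k)\le t$. For $t\le1$, Proposition 2 and Lemma 3 give $N'(t)\le c_3c_4t^{-p}$. For $t>1$, covering $f(\Omega)$ by unit intervals shows that $N'(t)$ is bounded by a constant. Also, $N'(t)=0$ when $t\ge2\max_\Omega\|\nabla f\|$. Therefore

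$$N(\varepsilon)=\sum_{i\ge1}N'(2^i\varepsilon)\le c\,\varepsilon^{-p}.$$

The radius of $D$ is at most $\varrho+M\kappa\sqrt n\,\|f\|_{r,D}$, and $f$ enters the other constants only through $\|f\|_{r,D}$. This gives the stated dependence. □

**Corollary 5.** *Suppose that Assumption A holds and that $\{x\in C:f(x)\le f(x_0)\}$ is bounded. Then*

$$\min_{0\le j\le k}\sigma(x_j)=O(k^{-1/p}),\qquad\sum_{k\ge0}\big(\sigma(x_k)^s+\|x_{k+1}-x_k\|^s\big)<\infty\quad\text{for every }s>p.$$

*If $f$ and $G$ are infinitely differentiable, the series converges for every $s>1$, and the minimum is $O(k^{-1+\eta})$ for every $\eta>0$.*

*Proof.* Since $f(x_k)\le R_k\le f(x_0)$, we can choose $\Omega$ containing all the iterates. For the first claim, apply Theorem 4(b) with $\varepsilon=(c/k)^{1/p}$ and $k\ge c$. For the second, only finitely many indices have $\sigma(x_k)>1$. Those with $2^{-i-1}<\sigma(x_k)\le2^{-i}$ contribute at most $c\,2^{(i+1)p-is}$ to $\sum_k\sigma(x_k)^s$. The steps are bounded by (9). The last claim follows by taking $r$ large. □

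**Remark 3.** The dimension affects the exponent only through the number of balls needed to cover the points $y$ in Lemma 3. This gives two refinements.

(i) In (2), $n$ may be replaced by $\dim C$ when $\dim C\ge1$.

(ii) Suppose that $C=\mathbb R^n$, $r>2$, and $\nabla^2f$ has rank at least $n-d$ on $D$, where $1\le d\le n$. Then $n$ may be replaced by $d$, with a constant depending on $f$. Indeed, near each point of $D$, suitable $n-d$ components of $\nabla f$ and $d$ coordinates form a $C^1$ chart. In this chart the points $y$ lie within $O(\varepsilon)$ of a $d$-dimensional plane. Since $\varepsilon\le h$ and $D$ is compact, $O(h^{-d})$ balls suffice.

## 3 Worst-case examples

We now show that the exponent in Theorem 4(b) is optimal. As usual in worst-case analysis, the hard function depends on $\varepsilon$, while its norm and the feasible set stay fixed.

**Theorem 6.** *Fix $n\ge1$, $r\ge2$, $L>1$ and $\bar\theta\in[0,1)$, and let $C=[-2,2]^n$. There is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are $f$ with $\|f\|_{r,\mathbb R^n}\le1$ and $x_0\in C$ such that every run of Algorithm 1 from $x_0$ satisfies $\sigma(x_k)=\|x_k-x_k^+\|>\varepsilon$ for all*

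$$k\le\begin{cases}c\,\varepsilon^{-p},&r\ne n,\\ c\,\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{-n},&r=n.\end{cases}$$

We first build a long path whose distant portions stay far apart. We then turn it into a valley that no admissible direction can leave.

### 3.1 A long lattice path

The construction is a discrete Peano curve with gaps, in the spirit of [2, 21, 27]. Put $S_j=3^{j/\min\{n,r\}}$ if $r\ne n$, and $S_j=(j+1)3^{j/n}$ if $r=n$. Let $\Lambda=3(n+4)$.

**Lemma 7.** *There is $c_0=c_0(n,r)\ge1$ such that, for every $j\ge0$, there are $a\in\mathbb N^n$ and a path $\Gamma(0),\dots,\Gamma(\ell)$ from $0$ to $a$, with unit steps in $\mathbb Z^n\cap\prod_i[0,a_i]$, satisfying $\ell\ge3^j$, $\|a\|_1\le c_0S_j$ and*

$$|t-t'|\le\Lambda\|\Gamma(t)-\Gamma(t')\|_1^r\qquad(t,t'\in\{0,\dots,\ell\}).\tag{16}$$

*Proof.* For $j=0$, take a monotone path from $0$ to $(1,\dots,1)$. Given the path of stage $j$, let $i=1+(j\bmod n)$ and $\Delta_j=\lceil3^{j/r}\rceil$. Write points as $(x_i,x')$, where $x'$ collects the other coordinates. Form three copies of the path using the maps

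$$(x_i,x')\mapsto(x_i,x'),\qquad(x_i,x')\mapsto(x_i+a_i+\Delta_j,\ a'-x'),\qquad(x_i,x')\mapsto(x_i+2a_i+2\Delta_j,\ x').$$

Join consecutive copies by straight bridges of $\Delta_j$ steps in the $i$-th coordinate direction. The new path runs from $0$ to $(3a_i+2\Delta_j,a')$ inside the corresponding box.

The lengths satisfy $\ell_0=n$ and $\ell_{j+1}=3\ell_j+2\Delta_j$. Since $\Delta_j\le2\cdot3^{j/2}$, we have $3^j\le\ell_j\le(n+4)3^j$. In particular, $\ell_{j+1}\le\Lambda\Delta_j^r$. Each side of the box is updated once every $n$ stages, so at stage $j$ it is at most

$$3^{j/n}\Big(3+4\sum_{s<j}3^{s/r-s/n}\Big)=O(S_j).$$

We prove (16) by induction, the case $j=0$ being clear. If the portion of the new path between $t$ and $t'$ contains a whole bridge, its endpoints differ by at least $\Delta_j$ in coordinate $i$. Then (16) follows from $\ell_{j+1}\le\Lambda\Delta_j^r$. If the portion lies within one bridge, (16) is obvious.

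Otherwise it consists of $s\ge0$ bridge steps, a part of one copy from $y$ to $y'$, and $s'\ge0$ bridge steps. If $s>0$, then $y$ has the least $i$-th coordinate in that copy. If $s'>0$, then $y'$ has the greatest. Hence $\|\Gamma(t)-\Gamma(t')\|_1=s+\|y-y'\|_1+s'$, and

$$|t-t'|\le s+\Lambda\|y-y'\|_1^r+s'\le\Lambda\big(s+\|y-y'\|_1+s'\big)^r.\qquad\square$$

### 3.2 A valley along the path

We use Whitney's extension theorem in the following form [24, Chapter VI, Theorem 4]. Let $E\subset\mathbb R^n$ be closed, and let $f_\mu$, $|\mu|\le m$, be functions on $E$ with $|f_\mu|\le A$ and

$$\Big|f_\mu(y)-\sum_{|\nu|\le m-|\mu|}\frac{f_{\mu+\nu}(x)}{\nu!}(y-x)^\nu\Big|\le A\|y-x\|^{r-|\mu|}\qquad(x,y\in E).\tag{17}$$

Then there is $\tilde f$ with $\partial^\mu\tilde f=f_\mu$ on $E$ and $\|\tilde f\|_{r,\mathbb R^n}\le c(n,r)A$.

*Proof of Theorem 6.* Take a path from Lemma 7 and a number $h>0$ with $h(c_0S_j+1)\le1$. All constants below are independent of $j$ and $h$.

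*Step 1: a tube.* Extend $\Gamma$ to $\mathbb R$ by linear interpolation, with $\Gamma(t)=te_1$ for $t<0$ and $\Gamma(t)=a+(t-\ell)e_1$ for $t>\ell$, where $e_1$ is the first coordinate vector. By (16), this lattice path does not meet itself. Disjoint lattice edges are at distance at least $1$, and consecutive edges have equal or orthogonal directions. Hence $\|\Gamma(t)-\Gamma(t')\|\ge\min\{1,|t-t'|/\sqrt2\}$.

Let $\gamma$ be the convolution of $\Gamma$ with a fixed smooth probability density supported in $[-\frac1{10},\frac1{10}]$. Then $\|\gamma-\Gamma\|\le\frac1{10}$, and each derivative of $\gamma$ of positive order is bounded by a constant. On any interval of length $\frac12$, the vector $\gamma'$ is a convex combination of two fixed unit vectors that are equal or orthogonal. Treating $|t-t'|\le\frac12$ and $|t-t'|>\frac12$ separately, we get

$$\tfrac1{\sqrt2}\le\|\gamma'\|\le1,\qquad\|\gamma(t)-\gamma(t')\|\ge\min\big\{\tfrac1{10},\tfrac12|t-t'|\big\}.$$

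Fix a constant $b\in(0,\frac1{60}]$ with $15b\sup\|\gamma''\|\le\frac14$. Let $U=\{u:\operatorname{dist}(u,\gamma)<3b\}$. Each $u\in U$ has a unique nearest point $\gamma(T(u))$ on the curve. Indeed, two minimizing parameters differ by at most $12b$, and between them the second derivative of $\frac12\|u-\gamma(\cdot)\|^2$ is at least $\frac14$. By the implicit function theorem, $T$ and $W(u):=\frac12\operatorname{dist}(u,\gamma)^2$ are smooth on $U$, with

$$\nabla T(u)=\frac{\gamma'(T)}{\|\gamma'(T)\|^2-\langle u-\gamma(T),\gamma''(T)\rangle},\qquad\nabla W(u)=u-\gamma(T).$$

Thus $\frac12\le\|\nabla T\|\le4$ and $\nabla T\perp\nabla W$. Differentiating these formulas shows that each derivative of $T$ and $W$ of positive order is bounded on $U$ by a constant. Let $c_W>0$ bound $\|\nabla^2W\|$.

Put $H=32\kappa/b$ and define

$$\Phi=-T+HW,\qquad F=\{u:\operatorname{dist}(u,\gamma)\le b,\ 0\le T(u)\le\ell\}.$$

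The set $F$ is compact, $hF\subset[-1,1]^n$, and on $F$ we have

$$\max\{\tfrac12,\ H\operatorname{dist}(u,\gamma)\}\le\|\nabla\Phi(u)\|\le4+Hb.\tag{18}$$

*Step 2: the objective.* We check (17) for the derivatives of $\Phi$ on $F$. Let $u,u'\in F$. If $\|u-u'\|\le b$, the segment $[u,u']$ lies in $U$, and (17) follows from Taylor's theorem and $r\le m+1$.

If $\|u-u'\|>b$, each term of (17) that contains a derivative of positive order is $O(\|u-u'\|^{r-|\mu|})$. Only $\Phi(u')-\Phi(u)$ remains. Round $T(u)$ and $T(u')$ to nearest integers. The corresponding vertices of $\Gamma$ are within distance $1$ of $u$ and $u'$, so (16) gives

$$|\Phi(u')-\Phi(u)|\le Hb^2+1+\Lambda n^{r/2}(\|u-u'\|+2)^r=O(\|u-u'\|^r).$$

Condition (17) is unchanged when $\Phi$ and $F$ are replaced by $h^r\Phi(\cdot/h)$ and $hF$. The rescaled function and its derivatives up to order $m$ are bounded by a constant, because $h\le1$ and $h^r\ell\le\Lambda(h\|a\|_1)^r\le\Lambda$. Extend it and multiply by a small constant $\vartheta>0$. We obtain $f$ with

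$$\|f\|_{r,\mathbb R^n}\le1,\qquad\nabla f(hu)=\vartheta h^{r-1}\nabla\Phi(u)\quad(u\in F).$$

We choose $\vartheta$ small enough that also $\kappa\vartheta(4+Hb)\le\omega:=\min\{b/2,\ 8/(Hc_W)\}$.

*Step 3: every run stays in the valley.* Let $x_0=h\gamma(\ell/2)$, and write $u_k=x_k/h$ and $v_k=u_{k+1}-u_k$. Suppose that $u_k\in F$. Then $x_k\in[-1,1]^n$ and $x_k-g_k\in C$, so

$$\sigma(x_k)=\|x_k-x_k^+\|=\|g_k\|\ge\vartheta h^{r-1}/2.\tag{19}$$

By (9) and (18),

$$\|v_k\|\le\omega h^{r-2}\le\omega,\qquad\langle\nabla\Phi(u_k),v_k\rangle\le-\frac{\|\nabla\Phi(u_k)\|\,\|v_k\|}{2\kappa}.$$

In particular, $[u_k,u_{k+1}]\subset U$. If $\operatorname{dist}(u_k,\gamma)\le b/2$, then $\operatorname{dist}(u_{k+1},\gamma)\le b$. Otherwise $\|\nabla\Phi(u_k)\|\ge16\kappa$ by (18), and therefore

$$H\langle\nabla W(u_k),v_k\rangle=\langle\nabla\Phi(u_k)+\nabla T(u_k),v_k\rangle\le-4\|v_k\|.$$

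It follows that

$$W(u_{k+1})\le W(u_k)-\frac4H\|v_k\|+\frac{c_W}2\|v_k\|^2\le W(u_k).$$

In both cases $\operatorname{dist}(u_{k+1},\gamma)\le b$. Moreover, $|T(u_{k+1})-T(u_k)|\le4\|v_k\|\le h^{r-2}$. Since $T(u_0)=\ell/2$, induction shows that $u_k\in F$, and hence that (19) holds, for all $k\le\frac12\ell h^{2-r}$.

*Step 4: the count.* Given a small $\varepsilon$, define $h$ by $\vartheta h^{r-1}=4\varepsilon$, and take the largest $j$ with $h(c_0S_j+1)\le1$. Since $S_{j+1}\le6S_j$, we have $1/((6c_0+1)h)\le S_j\le1/h$. Thus, for some $c'>0$,

$$\ell\ge3^j\ge\begin{cases}c'h^{-\min\{n,r\}},&r\ne n,\\ c'\big(h\log(1/h)\big)^{-n},&r=n.\end{cases}$$

The theorem follows from Step 3, because $r-2+\min\{n,r\}=(r-1)p$. □

## 4 Final remark

Under Assumption A, the worst-case complexity exponent of Algorithm 1 on bounded subsets of $\mathbb R^n$ is exactly $\min\{2,\,1+(n-1)/(r-1)\}$. It does not depend on the memory $M$, the tolerance $\bar\theta<1$, or the rule that selects the metrics in $\mathbb B$.

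Three questions are not settled here. The constant in Theorem 4(b) depends on the dimension, and our proof does not make it explicit. A logarithmic gap between the two bounds remains when $r=n$. Finally, exponents below $2$ are proved only for the feasible sets of Assumption A, and not for arbitrary closed convex sets.

## References

[1] Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim. 16* (2005), 531–547.

[2] Besicovitch, A. S., and Schoenberg, I. J. On Jordan arcs and Lipschitz classes of functions defined on them. *Acta Math. 106* (1961), 113–136.

[3] Birgin, E. G., Martínez, J. M., and Raydan, M. Nonmonotone spectral projected gradient methods on convex sets. *SIAM J. Optim. 10* (2000), 1196–1211.

[4] Birgin, E. G., Martínez, J. M., and Raydan, M. Inexact spectral projected gradient methods on convex sets. *IMA J. Numer. Anal. 23* (2003), 539–559.

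[5] Bubeck, S., and Mikulincer, D. How to trap a gradient flow. In *Conference on Learning Theory* (2020).

[6] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points II: first-order methods. *Math. Program. 185* (2021), 315–355.

[7] Cartis, C., Gould, N. I. M., and Toint, Ph. L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim. 20* (2010), 2833–2852.

[8] Cartis, C., Sampaio, Ph. R., and Toint, Ph. L. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. *Optimization 64* (2015), 1349–1361.

[9] Dai, Y.-H. On the nonmonotone line search. *J. Optim. Theory Appl. 112* (2002), 315–330.

[10] van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] Ferreira, O. P., Lemes, M., and Prudente, L. F. On the inexact scaled gradient projection method. *Comput. Optim. Appl. 81* (2022), 91–125.

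[12] Fukushima, M. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program. 53* (1992), 99–110.

[13] Gonçalves, D. S., Gonçalves, M. L. N., and Menezes, T. C. Inexact variable metric method for convex-constrained optimization problems. Manuscript dated September 17, 2020.

[14] Grapiglia, G. N., and Sachs, E. W. A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072.

[15] Gratton, S., Sim, C.-K., and Toint, Ph. L. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. Preprint, 2024.

[16] Grippo, L., Lampariello, F., and Lucidi, S. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal. 23* (1986), 707–716.

[17] Josz, C. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.

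[18] Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier 48* (1998), 769–783.

[19] Lapucci, M., Liuzzi, G., Lucidi, S., Sciandrone, M., and Scuppa, D. Projected gradient methods with momentum. arXiv:2601.16683.

[20] Olikier, G., and Waldspurger, I. Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.

[21] Osgood, W. F. A Jordan curve of positive area. *Trans. Amer. Math. Soc. 4* (1903), 107–112.

[22] Qian, Y., Tao, T., Pan, S., and Qi, H. GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property. arXiv:2504.11385.

[23] Rockafellar, R. T., and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

[24] Stein, E. M. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[25] Tadić, V. B., and Doucet, A. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab. 27* (2017), 3255–3304.

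[26] Vavasis, S. A. Black-box complexity of local minimization. *SIAM J. Optim. 3* (1993), 60–80.

[27] Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J. 1* (1935), 514–517.

[28] Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann. 264* (1983), 495–515.

## A Auxiliary lemma

We use four standard facts about semialgebraic sets [10].

- A set defined by a first-order formula from semialgebraic data is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Apart from finitely many points, each point of the domain of a semialgebraic function of one variable has a neighborhood on which the function is defined and $C^1$, with derivative of constant sign (positive, negative or zero).
- The members of a semialgebraic family have a uniformly bounded number of connected components.

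Without constraints, the next lemma is Yomdin's bound for polynomials [28]. Selecting one point on each level set is a device also used in [18].

**Lemma 8.** *Fix $n,q,m$, a number $A>0$, and a closed convex semialgebraic set $K\subset\mathbb R^q$. Let $P:\mathbb R^n\to\mathbb R$ and $Q:\mathbb R^n\to\mathbb R^q$ be polynomial maps of degree at most $m$, and let $\xi>0$. Let $Z$ be the set of pairs $(u,w)$ such that $\|u\|\le1$, $\|w\|\le A$, $z:=\xi(Q(u)+w)\in K$, and some $\lambda\in N_K(z)$ satisfies*

$$\|\lambda\|\le A,\qquad\|\nabla P(u)+Q'(u)^T\lambda\|\le A.$$

*Then $Y=\{P(u):(u,w)\in Z\}$ can be covered by $N_0$ intervals of length one, where $N_0$ does not depend on $P$, $Q$ or $\xi$.*

*Proof.* Regard $\xi$ and the coefficients of $P$ and $Q$ as parameters. The sets $Z$ and $Y$ then form semialgebraic families. Select $(u(t),w(t))\in Z$ with $P(u(t))=t$ for $t\in Y$, semialgebraically in $t$ and the parameters.

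Call $t\in Y$ regular if, on a neighborhood of $t$, the selection is defined and $C^1$ and the derivative of each coordinate has constant sign. The regular points and the other points of $Y$ form two semialgebraic families, with open and finite members respectively. Hence there is $N_1$, independent of the parameters, such that $Y$ consists of at most $N_1$ points and at most $N_1$ open intervals of regular points.

Let $I$ be one of these intervals. Fix $t\in I$ and take a multiplier $\lambda$ for $(u(t),w(t))$. The curve $z(s)=\xi(Q(u(s))+w(s))$ lies in $K$, so $s\mapsto\langle\lambda,z(s)\rangle$ has a maximum at $s=t$. Therefore $\langle\lambda,Q'(u)\dot u+\dot w\rangle=0$ at $t$. Differentiating $P(u(t))=t$, we obtain

$$1=\langle\nabla P(u)+Q'(u)^T\lambda,\dot u\rangle+\langle\lambda,\dot w\rangle\le A(\|\dot u\|+\|\dot w\|).$$

Each coordinate of $u$ and $w$ is monotone on $I$, with variation at most $2$ and $2A$ respectively. Integration shows that $I$ has length at most $2A(n+qA)$. We may therefore take $N_0=N_1\big(1+\lceil2A(n+qA)\rceil\big)$. □
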